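# The Limits of Multiple Subsampling for Persistent Homology

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple subsampling approximates the persistent homology of a large dataset by combining $B$ random subsamples of size $n$. The known error bounds contain a bias term that does not decrease with $B$. We ask whether a better rule for combining the subsamples could remove it. Under the $(a,b)$-standard assumption, we prove that the minimax bottleneck risk, among all estimators that see the distance matrices of the subsamples, is of order
$$\left(\frac1n\,\log\frac{en}{\min\{n,\log (eB)\}}\right)^{1/b}$$
for every $n$, every $B$ and every homological degree. Thus no rule beats a single subsample by more than a constant factor until $B$ reaches $\exp(n^{1-o(1)})$. The same rate governs the estimation of long one-dimensional bars from subsample diagrams in a fixed Euclidean space. It is attained there by selecting the earliest diagram in place of the mean. We also construct two planar datasets whose subsample diagrams in degree one have exactly the same law, although their true diagrams differ by the order of the known bias.

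**Keywords:** induced matchings; minimax rates; multiple subsampling; persistence diagrams.

## 1 Introduction

Persistent homology describes a dataset by a *persistence diagram*, which lists the scales at which components, loops and voids appear and disappear. The complexes from which it is computed grow rapidly with the number of points, so the diagram of a large dataset often has to be approximated.

Multiple subsampling does this by drawing $B$ subsamples of a manageable size $n$ and averaging their persistent homology. Chazal et al. (2015) introduced the method for persistence landscapes. Cao and Monod (2022) extended it to Hölder continuous vectorizations (HCVs), persistence measures and Fréchet means. Their bounds split into a variance term and a bias term. For Lipschitz vectorizations of data of dimension $b$, the bias bound is of order $(\log n/n)^{1/b}$, whatever the value of $B$.

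The subsamples contain $nB$ points in total, and an average is only one way to use them. This raises the question studied here: *what is the best accuracy that any method can extract from $B$ separately analyzed subsamples of size $n$?*

### 1.1 Related Work

Chazal et al. (2015) also analyze the subsample closest to the dataset in Hausdorff distance, and again obtain a bound of order $(\log n/n)^{1/b}$. The minimax lower bound of Chazal, Glisse, Labruère and Michel (2014), applied to the pooled sample, gives $(nB)^{-1/b}$. Balakrishnan et al. (2013) obtain tight lower bounds for homology inference from one sample. To our knowledge, no earlier lower bound uses the fact that the subsamples are analyzed separately, so a gap of at least $B^{1/b}$ remained.

The law of a subsample diagram is studied by Blumberg et al. (2014) and Gómez and Mémoli (2024). Divol and Lacombe (2021) give minimax rates for its mean, and Bleher et al. (2026) give rates for the law of the distance matrix. Our target is instead the diagram of the whole dataset. Solomon et al. (2022) recover the geometry of a dataset from the diagrams of small *labeled* subsets. Such labels play no part in multiple subsampling.

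Several of our tools come from elsewhere. One-sided matchings of barcodes are due to Bauer and Lesnick (2015). That small induced subgraphs cannot distinguish one long cycle from two is known in graph reconstruction (Spinoza and West, 2019). Klusowski and Wu (2020) use matching subgraph counts to prove lower bounds for counting components. Signed weights that imitate a larger sample go back to Good and Toulmin (1956); see also the Chebyshev estimators of Wu and Yang (2019).

### 1.2 Contributions

- We determine the minimax rate, jointly in $n$ and $B$, for estimating a diagram from the distance matrices of the subsamples (Theorem 5). The upper bound uses a multiscale system of signed weights. We also give a lower bound for persistence measures (Proposition 6).
- In a fixed Euclidean space, for both Čech and Vietoris–Rips filtrations, we determine the minimax rate for long bars in degree one from diagrams alone (Theorem 9). In degree zero, the same estimator gains a power of $B$ (Proposition 10).
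- For the whole degree-one diagram, we show that any number of degree-one subsample diagrams gives the same worst-case rate as one (Theorem 12). The bias term of Cao and Monod for HCVs is therefore optimal among all estimators based on these diagrams.

### 1.3 Outline

Section 2 sets up the model and Section 3 states the results. Section 4 interprets the parameters, and Section 5 discusses the scope of the results. All proofs are in the supplementary materials.

## 2 Persistent Homology and the Subsampling Model

### 2.1 Persistence Diagrams

For a finite metric space $S$, the Vietoris–Rips (VR) complex $\mathcal K_t(S)$ consists of the subsets of diameter at most $t$. For $S\subset\mathbb R^m$, the Čech complex consists of the subsets contained in a closed ball of *diameter* $t$. We use the VR filtration unless stated otherwise.

We write $D_q[S]$ for the diagram of reduced homology in degree $q$ over a fixed field. Its points $(x,y)$ are called *bars*, and $y-x$ is their *persistence*. The bottleneck distance is $\mathrm W_\infty$, and $\mathrm{OT}_p$ is the optimal partial transport distance between persistence measures.

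Often only the long bars matter. For $\tau>0$, let $\mathrm W_\infty^\tau(D,D')$ be the infimum of those $\delta$ for which some partial matching pairs bars within distance $\delta$ in the supremum norm and leaves unmatched only bars of persistence at most $\max\{\tau,2\delta\}$. Clearly $\mathrm W^\tau_\infty\le \mathrm W_\infty$.

For $S\subseteq\mathcal X$, put $h(S)=\max_{x\in\mathcal X}d(x,S)$. The following consequence of the induced matching theorem says that the bars of a subsample are always late.

**Lemma 1.** *Let $\emptyset\ne S\subseteq\mathcal X$. For either filtration, there is a partial matching of $D_q[\mathcal X]$ with $D_q[S]$ that increases each coordinate of each matched bar by an amount in $[0,2h(S)]$. Unmatched bars have persistence at most $2h(S)$.*

### 2.2 Subsamples and Minimax Risk

A *dataset* is a finite metric space $\mathcal X$ with a probability measure $\mu$. It is *$(a,b)$-standard* if every open ball of radius $r>0$ has mass at least $\min\{1,ar^b\}$. We rescale the metric so that $a=1$, which makes the diameter less than $1$. Let $\mathcal P_b$ be the class of these datasets, of any cardinality, and let $\mathcal P_{b,m}$ be the subclass contained in $\mathbb R^m$.

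The subsamples $S_n^{(1)},\dots,S_n^{(B)}$ are independent, and each consists of $n$ independent draws from $\mu$. An *estimator* is a possibly randomized function of the observations. These are either the diagrams of the subsamples or their $n\times n$ distance matrices. Distances between different subsamples are not observed. The *minimax risk* is the infimum, over estimators, of the largest expected loss over the class.

Throughout, we write
$$L=\min\{n,\log(eB)\},\qquad \lambda=\log\frac{en}{L},\qquad \rho(n,B)=\Big(\frac\lambda n\Big)^{1/b}.$$
Constants $c,C,n_0$, and those implicit in $\asymp$, may depend on $b,q,m,p,\tau$. They never depend on $n$, $B$ or the dataset.

The rate $\rho$ first appears as a bound on the error of the best subsample.

**Lemma 2.** *On $\mathcal P_b$, we have $\mathbb E\,h(S_n^{(1)})\le C(\log(en)/n)^{1/b}$ and $\mathbb E\min_i h(S_n^{(i)})\le C\rho(n,B)$.*

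An estimator cannot evaluate $h$, so Lemma 2 does not by itself give the rate $\rho$ in our model.

## 3 Minimax Rates for Multiple Subsampling

### 3.1 Estimation from Distance Matrices

Distance matrices determine every isometry invariant of the subsamples. This model therefore contains mean vectorizations, mean persistence measures and Fréchet means. It also contains any method that analyzes smaller subsets of each subsample.

**Lower Bound.** The two double covers of a long cycle can be told apart only by a subsample that visits every fiber. This gives the following.

**Lemma 3.** *For all $b>0$, $q\ge0$ and $n,B\ge1$, there are two datasets in $\mathcal P_b$, with uniform measures, whose degree-$q$ diagrams are at bottleneck distance at least $c\rho(n,B)$. The laws of their $B$ distance matrices are within total variation distance $1/2$.*

**Upper Bound.** We hold out half of each subsample and use it to look for holes in the other half. The outcome is recorded in a weight which may be negative. In expectation, these weights define a positive measure concentrated on subsets without large holes.

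**Lemma 4.** *Suppose $n\ge n_0$ and $L>\sqrt n$. There are a number $r\le C\rho(n,B)$ and a randomized rule which, from the distance matrix of one subsample, produces a nonempty subset $S$ of it and a weight $w$ with $|w|\le e^{L/100}$, such that the following holds. For every dataset in $\mathcal P_b$, the set function $\nu(\mathcal A)=\mathbb E[w\mathbf 1\{S\in\mathcal A\}]$ satisfies $0\le\nu(\mathcal A)\le\mathbb P(S\in\mathcal A)$, and*
$$\nu(h\le 8r)\ge 0.9\,Y,\qquad \nu(h>8r)\le0.2\,Y$$
*for some $Y\ge e^{-L/100}$.*

The estimator returns the diagram whose neighborhood carries the largest total weight.

**Convergence Rate.** The two bounds match.

**Theorem 5.** *For all $b>0$, $q\ge0$ and $n,B\ge1$,*
$$\inf_{\widehat D}\ \sup_{\mathcal P_b}\ \mathbb E\,\mathrm W_\infty(\widehat D,D_q[\mathcal X])\asymp\rho(n,B),$$
*where $\widehat D$ ranges over estimators based on the $B$ distance matrices. The minimax risk for estimating $\mathcal X$ itself in Gromov–Hausdorff distance has the same order.*

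The construction behind Lemma 3 also applies to persistence measures.

**Proposition 6.** *Let $n\ge2$ and $1\le p<\infty$. Every estimator based on the distance matrices, with values in the space of persistence measures, satisfies*
$$\sup_{\mathcal P_b}\mathbb E\,\mathrm{OT}_p^p(\widehat D,D_q[\mathcal X])\ge \frac{c\,n^{\,q+1-p/b}}{\min\{n,\log(enB)\}}.$$

For $q=0$, the numerator is the term $n^{1-p/b}$ in the bias bound of Cao and Monod for mean persistence measures.

### 3.2 Estimating Long Bars from Diagrams

The datasets of Lemma 3 are abstract metric spaces, and they differ in short bars. When diagrams are observed, the same obstruction occurs in a fixed Euclidean space and for a prominent loop.

**Lower Bound.** We use a long lattice cycle and a separate path on three points. One dataset lacks a corner of the cycle, and the other lacks the middle of the path. If the neighbors of these two points are sampled, the diagrams cannot detect which point is absent until the whole cycle is sampled.

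**Lemma 7.** *Let $m\ge2$ and $1\le b\le m$. There is $\tau_0=\tau_0(b,m)>0$ such that, whenever $10B\le e^{n/15}$, there are two datasets in $\mathcal P_{b,m}$ with the following properties for both filtrations.*

1. *The joint laws of the diagrams of the $B$ subsamples, in all degrees, are within total variation distance $1/2$.*
2. *For $\tau\le\tau_0$, no diagram has $\mathrm W^\tau_\infty$ loss less than $c\rho(n,B)$ against both true degree-one diagrams.*
3. *The true degree-zero diagrams are at bottleneck distance at least $c\rho(n,B)$.*

**Upper Bound.** By Lemma 1, all errors in the long bars have the same sign. Averaging cannot cancel them, which suggests taking a minimum.

Fix $0<\tau\le1$. The persistence values of $D_q[S_n^{(1)}]$ cut $(\tau/2,\tau)$ into intervals. Let $\zeta$ be the midpoint of a longest one, and set
$$T_i=\sum_{(x,y)\in D_q[S_n^{(i)}],\ y-x>\zeta}(x+y).$$
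The *earliest diagram* $\widehat D_{\min}$ is a diagram $D_q[S_n^{(i)}]$ that minimizes $T_i$.

**Lemma 8.** *Let $b>0$ and $q\ge0$, and put $K=\lceil(16/\tau)^{b(q+1)}\rceil$. There is $c_1>0$ such that, for $B\le e^{c_1n}$, every dataset in $\mathcal P_b$ satisfies*
$$\mathbb E\,\mathrm W^\tau_\infty(\widehat D_{\min},D_q[\mathcal X])\le 4K\,\mathbb E\min_i h(S_n^{(i)})+Ce^{-c_1n}.$$
*The same holds for the Čech filtration on $\mathcal P_{b,m}$.*

**Convergence Rate.** Lemmas 2, 7 and 8 give the following.

**Theorem 9.** *Let $m\ge2$, $1\le b\le m$, $0<\tau\le\tau_0$ and $10B\le e^{n/15}$. For either filtration,*
$$\inf_{\widehat D}\ \sup_{\mathcal P_{b,m}}\ \mathbb E\,\mathrm W^\tau_\infty(\widehat D,D_1[\mathcal X])\asymp\rho(n,B),$$
*where $\widehat D$ may use the subsample diagrams in all degrees. The rate is attained by the earliest of the first $\min\{B,\lfloor e^{c_1n}\rfloor\}$ degree-one diagrams.*

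Long bars in degree zero behave differently, because their endpoints are the lengths of boundedly many edges.

**Proposition 10.** *Let $q=0$, $b>0$ and $0<\tau\le1$, with $K$ as in Lemma 8. There is $c_2>0$ such that, for $B\le e^{c_2n}$,*
$$\sup_{\mathcal P_b}\mathbb E\,\mathrm W^\tau_\infty(\widehat D_{\min},D_0[\mathcal X])\le C\big(nB^{1/(2K)}\big)^{-1/b}.$$

### 3.3 Estimating the Whole Diagram from Diagrams

**Lower Bound.** A short bar that appears rarely has two possible explanations. It may be a true feature that is hard to sample, or an artifact of a point that is rarely missed. These can be made exactly indistinguishable.

**Lemma 11.** *For $b>0$ and $n\ge n_0$, there are two datasets in $\mathcal P_{b,2}$ for which $D_1[S_n^{(1)}]$ has the same law. One has an empty degree-one diagram. The other has exactly one bar, of persistence at least $c(\log n/n)^{1/b}$.*

**Convergence Rate.** A single subsample supplies the matching upper bound.

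**Theorem 12.** *For $b>0$, $n\ge n_0$ and every $B\ge1$,*
$$\inf_{\widehat D}\ \sup_{\mathcal P_{b,2}}\ \mathbb E\,\mathrm W_\infty(\widehat D,D_1[\mathcal X])\asymp\Big(\frac{\log n}{n}\Big)^{1/b},$$
*where $\widehat D$ is based on the degree-one VR diagrams of the subsamples. The lower bound holds even if their exact law is given.*

*Remark.* For $0<\beta\le1$, the $\beta$th power of the first persistence landscape function (Bubenik, 2015) is an HCV with both exponents equal to $\beta$. Its values on the datasets of Lemma 11 differ by at least $c(\log n/n)^{\beta/b}$ in the supremum norm. Hence no estimator based on these diagrams improves the bias rate of Cao and Monod for general HCVs, including its logarithm.

## 4 Interpreting Parameters

**Number of Subsamples.** If $B\le\exp(n^{1-\delta})$ for a fixed $\delta>0$, then $\rho(n,B)\asymp\rho(n,1)$. Increasing $B$ reduces the Monte Carlo error of a mean, but in this range it does not change the worst-case rate in Theorems 5 and 9. For $B\ge e^{cn}$, the rate in Theorem 5 is $n^{-1/b}$, and it improves no further.

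**Subsample Size.** A uniform guarantee of bottleneck error $\varepsilon$ requires $n\ge c\,\varepsilon^{-b}$ for every $B$. If $B$ is polynomial in $n$, it requires $n\ge c\,\varepsilon^{-b}\log(1/\varepsilon)$, and at that order one subsample suffices.

## 5 Discussion

We determined how the best attainable accuracy of multiple subsampling depends on the size and number of the subsamples. The lower bounds are worst-case statements. The Euclidean examples concern degrees zero and one and use nonuniform measures, as for data with repeated observations. They do not rule out faster rates under smoothness assumptions, or for methods that pool coordinates across subsamples.

We do not claim that Proposition 6 is sharp. We also leave open whether the logarithm in Theorem 12 can be removed, for very large $B$, by combining diagrams of different degrees or subsample sizes.

# Supplementary Materials

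## A Background on Stability and Sampling

**Proof of Lemma 1.** Call a persistence module *$\varepsilon$-trivial* if all its maps from scale $t$ to scale $t+\varepsilon$ vanish. The induced matching theorem (Bauer and Lesnick, 2015, Section 6) states the following. Suppose a morphism $U\to V$ of pointwise finite-dimensional modules has $\varepsilon$-trivial kernel and cokernel. Then the barcodes admit a partial matching that covers all bars longer than $\varepsilon$, in which each endpoint of a bar of $U$ exceeds that of its partner by an amount in $[0,\varepsilon]$.

Let $f:\mathcal X\to S$ be a nearest-point map and let $h=h(S)$. For either filtration, $\sigma\in\mathcal K_t(\mathcal X)$ implies $\sigma\cup f(\sigma)\in\mathcal K_{t+2h}(\mathcal X)$. Hence both compositions of $f$ with the inclusion induce the shift by $2h$ in homology. The morphism induced by inclusion therefore has $2h$-trivial kernel and cokernel. ∎

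**Cells.** Let $0<r\le1$. Choose a maximal subset of $\mathcal X$ with pairwise distances at least $2r$, and assign each point to a nearest member of it. This partitions $\mathcal X$ into *$r$-cells* of diameter less than $4r$. Each contains an open ball of radius $r$, so it has mass at least $r^b$, and there are at most $r^{-b}$ cells. In particular,
$$\mathbb P\big(h(S_n^{(1)})>4r\big)\le r^{-b}e^{-nr^b}.\tag{1}$$

Let $P$ be a sample of size $N\sim\mathrm{Poisson}(n/4)$, with the convention $d(x,\emptyset)=\infty$. Its restrictions to different cells are independent. Since $1-x\ge e^{-x/(1-x)}$,
$$\mathbb P\big(h(P)\le4r\big)\ge\exp\Big(-\frac{r^{-b}}{e^{nr^b/4}-1}\Big).\tag{2}$$
Chernoff's bound gives $\mathbb P(N>n/2)\le e^{-n/11}$.

**Proof of Lemma 2.** For the first claim, take $r^b=(1+1/b)\log(en)/n$ in (1). The case $r>1$ is trivial. This also proves the second claim if $n$ is bounded, or if $L\le\sqrt n$, since then $\lambda\ge\frac12\log(en)$.

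Otherwise take $r^b=8\lambda/n$. As $ne^{-\lambda}=L/e$, the right side of (2) is at least $e^{-L/20}$. Coupling $P$ with a subsample gives
$$\mathbb P\big(h(S_n^{(1)})\le4r\big)\ge e^{-L/20}-e^{-n/11}\ge\tfrac12e^{-L/20}.$$
So $\min_i h(S_n^{(i)})>4r$ has probability at most $e^{-c\sqrt B}$. This is $O(n^{-1/b})$ because $B\ge e^{\sqrt n-1}$. ∎

**Occupancy.** Multinomial counts are negatively associated (Dubhashi and Ranjan, 1998). Thus, for $M$ disjoint sets of mass at most $\omega\le1/2$ each,
$$\mathbb P\big(S_n^{(1)}\text{ meets all of them}\big)\le\big(1-(1-\omega)^n\big)^M\le\exp(-Me^{-2n\omega}).\tag{3}$$
Suppose $M\ge8n/\lambda$ and $\omega=1/M$. Then
$$Me^{-2n/M}\ge \frac{8L}{e}\cdot\frac{e^{3\lambda/4}}{\lambda}\ge6L.$$
Moreover, if $L=n$ then $M>n$, and no subsample can meet all the sets. In both cases,
$$\mathbb P(\text{some one of the $B$ subsamples meets all $M$ sets})\le e^{-6}.\tag{4}$$

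**Two-point bound.** Suppose the observations under two datasets have laws within total variation distance $1/2$, and no output has loss less than $\delta$ for both. Then the two probabilities of a loss of at least $\delta$ sum to at least $1/2$. Every estimator therefore has risk at least $\delta/4$ on one of the datasets. This is Le Cam's argument.

## B Technical Proofs for Distance Matrices

### B.1 Lower Bounds

**Proof of Lemma 3 and Proposition 6.** Let $\ell\ge4$. A *band* is a graph on $(\mathbb Z/\ell)\times\{+,-\}$, and the sets $\{i\}\times\{+,-\}$ are its *fibers*. The untwisted band joins $(i,\pm)$ to $(i+1,\pm)$ and has two components. The twisted band exchanges the signs between fibers $\ell-1$ and $0$, and is connected. After any one fiber is deleted, the two bands are isomorphic by a map that preserves each fiber.

Take $k$ disjoint bands, either all untwisted or all twisted, and put $V=2k\ell$. Add $q$ independent sets of $V$ vertices each, and join each added vertex to every vertex outside its own set. Put distinct vertices at distance $\varepsilon$ if they are adjacent and $2\varepsilon$ otherwise, where
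$$(2\varepsilon)^b=\frac1{(q+1)V}.$$
With the uniform measure, both datasets lie in $\mathcal P_b$.

At scales in $[\varepsilon,2\varepsilon)$, the VR complex is the join of the bands with $q$ discrete sets. Its $q$th reduced Betti number is $(2k-1)(V-1)^q$ in the untwisted case and $(k-1)(V-1)^q$ in the twisted case. This number is the multiplicity of the bar $(\varepsilon,2\varepsilon)$ if $q\ge1$, and of $(0,2\varepsilon)$ if $q=0$. That bar is at distance at least $\varepsilon/2$ from the diagonal and from every different bar. The two diagrams therefore satisfy
$$\mathrm W_\infty\ge\varepsilon/2,\qquad \mathrm{OT}_p^p\ge k(V-1)^q(\varepsilon/2)^p.\tag{5}$$

Condition on the fiber or independent set containing each sample point. If the subsample misses a fiber in every band, the isomorphisms above show that its distance matrix has the same conditional law in both datasets. So the total variation distance is at most the probability that some subsample meets every fiber of some band.

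For Lemma 3, take $k=1$ and $\ell=\lceil8n/\lambda\rceil$. Each fiber has mass at most $1/\ell$, so (4) applies, and $\varepsilon\asymp\rho(n,B)$.

For Proposition 6, let $L'=\min\{n,\log(enB)\}$, $\ell=\lceil4L'\rceil$ and $k=\lceil n/\ell\rceil$. Then $V\asymp n$, and each fiber has mass at most $1/n$. If $L'=n$, then $\ell>n$ and the total variation distance is zero. Otherwise (3) bounds it by $Bn(3/4)^\ell\le1/e$. The claim follows from (5), the triangle inequality for $\mathrm{OT}_p$ and the two-point bound. ∎

### B.2 Signed Weights

**Lemma 13.** *Let $d\ge4$, $J\ge1$ and $k\ge Jd$ be integers. There is a function $w$ of $k$ bits, with $|w|\le4^{Jd}$, whose expectation on independent $\mathrm{Bernoulli}(u)$ bits has the form $G(u)+E(u)$. Here $G,E\ge0$, $G+E\le1$, $G(0)=1$, $E\le4^{-J}$, and*
$$G(u')\le e^{-kd(u'-u)/40}\,G(u)\qquad(0\le u\le u'\le1).$$

*Proof.* Form $J(d-1)$ disjoint blocks of $v=\lfloor k/(Jd)\rfloor$ bits. Let $\xi_{il}$ indicate that block $(i,l)$ contains a one. It has mean $y=1-(1-u)^v$. With $y_l=\sin^2(l\pi/d)$, put
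$$w=\prod_{i=1}^J\prod_{l=1}^{d-1}\Big(1-\frac{\xi_{il}}{y_l}\Big).$$
The product formula $\sin d\phi=2^{d-1}\prod_{l=0}^{d-1}\sin(\phi+l\pi/d)$ gives $\prod_l y_l=d^2/4^{d-1}$, and hence $|w|\le4^{Jd}$. It also gives $\mathbb Ew=g(y)^J$, where
$$g(y)=\prod_{l=1}^{d-1}\Big(1-\frac y{y_l}\Big)=\Big(\frac{\sin d\phi}{d\sin\phi}\Big)^2\in[0,1],\qquad y=\sin^2\phi.$$

Set $G=g^J\mathbf 1\{y<y_1\}$ and $E=g^J\mathbf 1\{y\ge y_1\}$. For $y\ge y_1$ we have $g\le1/(d^2y_1)\le1/4$. For $y<y_1\le1/2$, all factors of $g$ are positive, and
$$-\frac{\mathrm d}{\mathrm du}\log G\ge\frac J{y_1}\,v(1-u)^{v-1}\ge\frac{Jd^2v}{2\pi^2}\ge\frac{kd}{40}.\qquad∎$$

**Proof of Lemma 4.**

*Parameters.* Let $A=A(b)\ge320$ be a large constant. Put $r^b=A\lambda/n$ and $j_*=\lceil\log_2\log n\rceil$. For $j\ge0$, define
$$r_j=2^{-j}r,\qquad s_{j+1}=4(r_0+\dots+r_j)<8r,\qquad t_j=\frac{2^jA\lambda}{160},\qquad \kappa_j=n4^{jb}e^{-t_j}.$$
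For $1\le j\le j_*$, define
$$k_j=\lfloor n2^{-j-1}\rfloor,\qquad d_j=\lceil2^{j(b+2)}\rceil,\qquad J_j=\lceil\kappa_{j-1}\rceil+j+1.$$
For large $n$ we have $k_j\ge n2^{-j-2}$, so $k_jd_jr_j^b/40\ge t_j$. We claim that, if first $A$ and then $n_0$ are chosen large enough,
$$\sum_{j=1}^{j_*}2^{j+2}J_jd_j\le\frac L{100},\qquad \kappa_{j_*}\le\frac1{20}.\tag{6}$$

Indeed, since $\lambda\ge1$ and $ne^{-\lambda}=L/e$, we have $\kappa_j\le L\,4^{jb}e^{-2^jA/160}$. The terms $\kappa_{j-1}$ therefore contribute at most $L/200$ to the sum when $A$ is large. The remaining terms contribute at most a fixed power of $\log n$, which is less than $\sqrt n/200\le L/200$. Finally, $\kappa_{j_*}\le(2\log n)^{2b}/n$.

In particular, (6) gives $J_jd_j\le k_j$ and $\kappa_0\le L/100$.

*The rule.* Draw $N\sim\mathrm{Poisson}(n/4)$. If $N=0$ or $N>n/2$, let $S$ consist of the first sample point and set $w=0$.

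Otherwise let $S$ consist of the first $N$ points. Among the last $\lceil n/2\rceil$ points, take disjoint groups of sizes $k_1,\dots,k_{j_*}$. A point $x$ in group $j$ supplies the bit $\mathbf 1\{d(x,S)>s_j\}$. Apply Lemma 13 with parameters $(d_j,J_j,k_j)$ to these bits to obtain $w_j$, and set $w=\prod_jw_j$. By (6), $|w|\le e^{L/100}$.

Let $P$ be the untruncated Poisson sample, and define
$$u_j=\mu\{x:d(x,P)>s_j\},\qquad \Pi_j=\prod_{i=1}^jG_i(u_i),\qquad F=\prod_{j=1}^{j_*}(G_j+E_j)(u_j),$$
with $\Pi_0=1$. Each $\Pi_j$ is nondecreasing as points are added to $P$. The groups are independent of one another and of $S$, so
$$\nu(\mathcal A)=\mathbb E\big[F\,\mathbf 1\{1\le N\le n/2,\ P\in\mathcal A\}\big].\tag{7}$$
Since $0\le F\le1$, this proves $0\le\nu(\mathcal A)\le\mathbb P(S\in\mathcal A)$.

*Filling holes.* We show that
$$\mathbb E\,\Pi_j\le e^{\kappa_j}\,\mathbb E\big[\Pi_j\mathbf 1\{h(P)\le s_{j+1}\}\big]\qquad(0\le j\le j_*).\tag{8}$$
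For $j=0$, this follows from (2). For $j\ge1$, list the $r_j$-cells as $C_1,\dots,C_M$. Call a cell *exposed* if all its points are farther than $s_j$ from $P$. Let $\mathcal V_i$ be the event that none of $C_1,\dots,C_i$ is exposed. This event is preserved by adding points.

Condition on $P'=P\setminus C_i$. The event $\mathcal V_{i-1}\setminus\mathcal V_i$ can occur only if $P'$ itself lies in it and $P$ misses $C_i$. Fix such a $P'$, and suppose instead that $P$ meets $C_i$. Then all of $C_i$ lies within $4r_j\le s_j$ of $P$. So $\mathcal V_i$ holds and $u_j(P)\le u_j(P')-r_j^b$. Lemma 13 then gives $\Pi_j(P)\ge e^{t_j}\Pi_j(P')$.

The conditional odds of meeting $C_i$ against missing it are $e^{n\mu(C_i)/4}-1\ge nr_j^b/4$. Hence
$$\mathbb E[\Pi_j\mathbf 1_{\mathcal V_{i-1}}]\le\Big(1+\frac{4e^{-t_j}}{nr_j^b}\Big)\,\mathbb E[\Pi_j\mathbf 1_{\mathcal V_i}].$$
Iterating over the $M\le r_j^{-b}$ cells gives a total factor of at most $\exp\big(4e^{-t_j}/(nr_j^{2b})\big)\le e^{\kappa_j}$. On $\mathcal V_M$ we have $h(P)\le s_j+4r_j=s_{j+1}$. This proves (8).

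*Conclusion.* Put $Y=\mathbb E[\Pi_{j_*}\mathbf 1\{h(P)\le8r\}]$. If $h(P)\le s_{j+1}$, then $u_i=0$ for all $i>j$, and so $\Pi_j=\Pi_{j_*}$. Thus (8) gives $\mathbb E\Pi_j\le e^{\kappa_j}Y$. The case $j=0$ gives $Y\ge e^{-L/100}$.

Expand $F$ according to the first index at which the factor $E_j$ is chosen. This yields
$$\Pi_{j_*}\le F\le\Pi_{j_*}+\sum_{j=1}^{j_*}4^{-J_j}\Pi_{j-1},$$
and therefore
$$\mathbb EF\le Y\Big(e^{1/20}+\sum_{j\ge1}4^{-j-1}\Big)\le1.2\,Y.$$
So the event $h(P)\le8r$ contributes at least $Y$ to $\mathbb EF$, and its complement contributes at most $0.2Y$. The truncation in (7) removes at most $e^{-n/4}+e^{-n/11}\le Y/10$. ∎

### B.3 Convergence Rate

**Proof of Theorem 5.** The lower bound follows from Lemma 3 and the two-point bound. If $n<n_0$ or $L\le\sqrt n$, a single subsample gives the upper bound by Lemmas 1 and 2.

Otherwise, apply Lemma 4 independently to each subsample, obtaining pairs $(S_i,w^{(i)})$. Return the diagram $D_q[S_i]$ that maximizes
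$$Z_i=\frac1{B-1}\sum_{i'\ne i}w^{(i')}\,\mathbf 1\{\mathrm W_\infty(D_q[S_i],D_q[S_{i'}])\le32r\}.$$

By Lemma 1, every subset with $h\le8r$ has its diagram within $16r$ of $D_q[\mathcal X]$. Hence $\mathbb E[Z_i\mid S_i]\ge0.9Y$ if $h(S_i)\le8r$. Likewise, $\mathbb E[Z_i\mid S_i]\le0.2Y$ if $D_q[S_i]$ is farther than $48r$ from $D_q[\mathcal X]$.

By Hoeffding's inequality, every $Z_i$ is within $0.3Y$ of its conditional mean, except with probability at most
$$2B\exp\big(-0.045(B-1)e^{-L/25}\big)\le2Be^{-c\sqrt B}.$$
Some $S_i$ has $h(S_i)\le8r$, except with probability at most $e^{-0.9YB}\le e^{-c\sqrt B}$. Outside these two events the loss is at most $48r$. The loss never exceeds $1$ and $B\ge e^{\sqrt n-1}$, so the risk is $O(\rho(n,B))$.

The same selection works with the Gromov–Hausdorff distance $\mathrm{GH}$, because $\mathrm{GH}(S,\mathcal X)\le h(S)$. The matching lower bound follows from Lemma 3 and the stability inequality $\mathrm W_\infty(D_q[\mathcal X],D_q[\mathcal X'])\le2\,\mathrm{GH}(\mathcal X,\mathcal X')$ (Chazal, de Silva and Oudot, 2014). ∎

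## C Technical Proofs for Long Bars

### C.1 Lower Bound

Write $z=(z_1,z_2,z_\perp)\in\mathbb R^m$, and consider the closed convex cone
$$Q=\{z:|z_\perp|\le\min(z_1,z_2)\}.$$
For $m=2$, this is the nonnegative quadrant. A point at its apex has no effect on homology beyond the smallest scales.

**Lemma 14.** *Let $S\subset\mathbb Z^m\cap Q$ be a finite set whose points of norm less than $2$ are exactly $e_1$ and $e_2$. For both filtrations and every $t\ge\sqrt2$, the inclusion $\mathcal K_t(S)\subset\mathcal K_t(S\cup\{0\})$ induces isomorphisms in homology.*

*Proof.* It suffices to show that the link of $0$ is contractible. For $\sqrt2\le t<2$, the link is the edge $e_1e_2$. Now let $t\ge2$.

For the VR filtration, let $\sigma$ be a simplex of the link. Note that $y_i\ge1$ implies $|y-e_i|\le|y|$. If $\sigma$ contains no multiple of $e_1$, then all its points have $y_2\ge1$, so $\sigma\cup\{e_2\}$ lies in the link. If $\sigma$ contains a point $le_1$, then each $y\in\sigma$ either has $y_1\ge1$ or is a multiple of $e_2$. In the latter case $|y-e_1|\le|y-le_1|\le t$. So $\sigma\cup\{e_1\}$ lies in the link.

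The link is thus the union of the closed stars of $e_1$ and $e_2$. As it is a flag complex, these stars intersect in the closed star of the edge $e_1e_2$. All three stars are contractible, and hence so is the link.

For the Čech filtration, let $U_y$ be the intersection of $Q$ with the closed ball of radius $t/2$ about $y$. Projection onto $Q$ does not increase distances to points of $Q$. The link is therefore the nerve of the convex sets $U_0\cap U_y$, $y\in S$.

These sets cover $U_0$. To see this, let $z\in U_0$, and assume by symmetry that $z_1\ge z_2$. If $z_1\ge1/2$, then $|z-e_1|\le|z|\le t/2$. Otherwise $|z-e_1|^2\le(1-z_1)^2+2z_1^2\le1$. By the nerve theorem, the link is homotopy equivalent to the convex set $U_0$. ∎

**Proof of Lemma 7.**

*The point sets.* Let $\ell\ge2$ be the least even integer with $M:=2\ell^m+1\ge8n/\lambda$, and put $R=\lceil m\ell^{m/b}\rceil$. Then
$$R\ge m\ell\ge4,\qquad \ell^m\le R^b\le Cn/\lambda.$$
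The grid $\{0,\dots,\ell-1\}^m$ has a Hamiltonian cycle, since it contains a spanning $\ell\times\ell^{m-1}$ grid with $\ell$ even. After permuting coordinates, we may assume that this cycle uses the edge from $0$ to $e_2$.

Translate the cycle by $g=(R+1)e_1+(R-1)e_2$. Splice it with the lattice boundary of the square $[0,R]^2\times\{0\}$: delete the parallel edges $\{g,g+e_2\}$ and $\{g-e_1,g-e_1+e_2\}$, and insert the two unit edges between them.

Dilate the resulting simple cycle by $2$, and let $\Gamma$ be the set of lattice points on it. Each point of $\Gamma$ has either no odd coordinate or exactly one. A point of the second kind is at distance $1$ only from the two endpoints of its edge. So the unit-distance graph of $\Gamma$ is a single cycle.

Put $o=0$ and $o'=5R(e_1+e_2)$, and define
$$\mathcal Y=\Gamma\cup\{o',\,o'-e_1,\,o'-e_2\},\qquad\mathcal X_0=\mathcal Y\setminus\{o\},\qquad\mathcal X_1=\mathcal Y\setminus\{o'\}.$$
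All points of $\Gamma$ satisfy $0\le z_1,z_2\le3R$. Those with $z_\perp\neq0$ satisfy $|z_\perp|\le2(R-1)\le\min(z_1,z_2)$. Hence both $\mathcal Y$ and $o'-\mathcal Y$ lie in $Q$, and $\mathcal Y$ has diameter less than $8R$. The only other points of $\mathcal Y$ at distance less than $2$ from $o$ or $o'$ are the four *neighbors* $e_1,e_2,o'-e_1,o'-e_2$.

*The measures.* Let $\Gamma_1=\{z\in\Gamma:z_1>2R\}$, which has $M$ points. Let $\Gamma_2=\Gamma\setminus(\Gamma_1\cup\{o\})$, which is the lattice boundary of $[0,2R]^2\times\{0\}$ with two points removed. On each $\mathcal X_i$, take the average of three uniform measures: one on $\Gamma_1$, one on $\Gamma_2$, and one on the four neighbors together with whichever of $o,o'$ is present.

Let $0<r\le8R$. A ball of radius $r$ centered in $\Gamma_1$ contains at least $c\min\{\max(r,1),\ell\}^m$ points of $\Gamma_1$. A ball centered in $\Gamma_2$ has mass at least $cr/R$. Each remaining point has mass at least $1/15$. Since $1\le b\le m$ and $\ell^m\le R^b$, every such ball has mass at least $c_0(r/R)^b$, for some $c_0=c_0(b,m)\in(0,1]$.

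After scaling by $\varepsilon=c_0^{1/b}/R\ge c\rho(n,B)$, both datasets therefore lie in $\mathcal P_{b,m}$. Set $\tau_0=\varepsilon R/2=c_0^{1/b}/2$. We continue in unscaled coordinates.

*Property 1.* Let $S\subset\mathcal Y\setminus\{o,o'\}$ contain the four neighbors and omit a point of $\Gamma_1$. We claim that $S\cup\{o\}$ and $S\cup\{o'\}$ have the same diagrams in every degree.

For $t<\sqrt2$, their complexes are forests with equally many vertices and equally many edges. For $t\ge\sqrt2$, Lemma 14, applied to $S$ and to $o'-S$, identifies both persistence modules with that of $S$. In positive degrees the two modules are thus isomorphic. In degree zero, the Betti numbers agree at every scale, and they determine the diagram because all bars are born at $0$. This proves the claim.

Couple the two samples by identifying $o$ with $o'$. By (4), all diagrams of all subsamples agree, except with probability at most $4Be^{-n/15}+e^{-6}\le1/2$.

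*Property 2.* The group $H_1(\mathcal K_1(\mathcal X_1))$ is generated by the cycle $\Gamma$. This cycle winds once around the affine subspace $\{z_1=z_2=R\}$, from which every point of $\mathcal Y$ has distance at least $R$. For $t<R$, the convex hull of every simplex of $\mathcal K_t(\mathcal X_1)$ avoids this subspace, so the class survives. Thus $D_1[\mathcal X_1]$ has a bar $(1,y)$ with $y\ge R$. Every bar of $D_1[\mathcal X_0]$ is born at or after $\sqrt2$.

Suppose a diagram had loss less than $1/5$ against both, with threshold at most $R/2$. It would have a bar born before $6/5$, of persistence greater than $R-7/5>R/2$. This bar would be matched to a bar of $D_1[\mathcal X_0]$ born before $7/5<\sqrt2$, which is impossible.

*Property 3.* The diagram $D_0[\mathcal X_1]$ contains $(0,\sqrt2)$. All deaths in $D_0[\mathcal X_0]$ equal $1$, except for one that is at least $2R-1$. The bottleneck distance is therefore at least $\sqrt2-1$. ∎

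### C.2 Upper Bounds

**Proof of Lemma 8.** The diagram of any nonempty $S\subseteq\mathcal X$ has at most $K$ bars of persistence greater than $\tau/2$. Indeed, keep one point of $S$ in each $(\tau/16)$-cell that it meets. By Lemma 1, applied inside $S$, these bars are matched to bars of the retained set, which has at most $K$ simplices of dimension $q$.

It follows that $\zeta$ is at distance at least $\gamma=\tau/(4K+4)$ from every persistence value of the first diagram. Let $\mathcal E$ be the event that $h(S_n^{(i)})\le\gamma/5$ for all $i$. With $c_1=\frac12(\gamma/20)^b$, inequality (1) gives $\mathbb P(\mathcal E^c)\le Ce^{-c_1n}$.

On $\mathcal E$, each matching of Lemma 1 changes persistence by at most $2\gamma/5$, and unmatched bars have persistence at most $2\gamma/5$. The first matching shows that every persistence value of $D_q[\mathcal X]$ is at distance at least $3\gamma/5$ from $\zeta$. Every matching therefore restricts to a bijection between the bars of persistence greater than $\zeta$.

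Define $T$ from $D_q[\mathcal X]$ in the same way as $T_i$. All coordinate displacements are nonnegative, and $T_i-T$ is their sum. Hence
$$\mathrm W_\infty^\tau(D_q[S_n^{(i)}],D_q[\mathcal X])\le T_i-T\le4K\,h(S_n^{(i)}).\tag{9}$$
The estimator minimizes the middle term. Outside $\mathcal E$, the loss is at most $1$. ∎

**Proof of Theorem 9.** Lemma 7 and the two-point bound give the lower bound. Replacing $B$ by $\min\{B,\lfloor e^{c_1n}\rfloor\}$ changes $\lambda$ by a bounded amount, so Lemmas 2 and 8 give the upper bound. ∎

**Proof of Proposition 10.** Take $c_2\le c_1$. We may assume $n\ge2K$. Deaths in degree zero are the edge lengths of a minimum spanning tree. Fix such a tree for $\mathcal X$. At most $K$ of its edges are longer than $\tau/2$. Let $\delta_i$ be the largest distance from an endpoint of these edges to $S_n^{(i)}$, or $0$ if there are none.

On $\mathcal E$, the complexes $\mathcal K_\zeta(S_n^{(i)})$ and $\mathcal K_\zeta(\mathcal X)$ have equally many components, and the subsample meets every component of the latter. Inclusion is thus a bijection on components.

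Move the endpoints of each tree edge longer than $\zeta$ to nearest sample points. They stay in their components, since $\delta_i\le\zeta$. The moved edges connect all components of $\mathcal K_\zeta(S_n^{(i)})$, and $T_i$ is the least total length of such a connection. Hence $T_i-T\le2K\delta_i$.

Assign $k=\lfloor n/(2K)\rfloor$ separate sample points to each endpoint. This gives
$$\mathbb P(k\delta_i^b\le x)\ge(1-e^{-x})^{2K}.$$
So $\mathbb P(k\min_i\delta_i^b>x)$ is at most $\exp(-B(x/2)^{2K})$ for $x\le1$, and at most $2Ke^{-x}(1-2^{-2K})^{B-1}$ for $x>1$. Integrating yields
$$\mathbb E\min_i\delta_i\le C\big(nB^{1/(2K)}\big)^{-1/b}.$$
The first inequality in (9) completes the proof, since $\mathbb P(\mathcal E^c)$ is absorbed when $c_2$ is small. ∎

## D Technical Proofs for the Whole Diagram

**Proof of Lemma 11.** Put $t_*=\sqrt{65}/4$. We construct two planar sets. In each, exactly one subset has a nonempty degree-one diagram, and that diagram is the single bar $(2,t_*)$.

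*The strip.* Let $M\ge4$ be a power of two. For $0\le i\le M$, set $z_i=(i,0)$ if $i$ is even and $z_i=(i,7/4)$ if $i$ is odd. Then move $z_0$ and $z_M$ horizontally inward by $1/10$.

The pairs at distance less than $t_*$ are the pairs $z_iz_{i+2}$, together with $z_0z_1$ and $z_{M-1}z_M$. They form a cycle through all the points, which is completed at scale $2$. All other consecutive pairs are at distance exactly $t_*$.

Each point lies within $1/10$ of the corresponding point of the equilateral strip of height $\sqrt3$. In that strip, index differences $1,2,3,4,5,\dots$ give distances $2,2,\sqrt{12},4,\sqrt{28},\dots$. From the second term on, these increase in steps greater than $1/2$.

Hence, for $t\ge t_*$, an edge $z_iz_j$ forces all edges among $z_i,\dots,z_j$. In the VR complex of any subset, the link of the first vertex is then a simplex or empty. By induction, $H_1$ vanishes. So the full strip has the single bar $(2,t_*)$, and every proper subset has an empty degree-one diagram.

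*The rectangle.* Take the four corners and the center of a $2\times\frac14$ rectangle, whose diagonal is $t_*$. The four corners alone give the bar $(2,t_*)$. The complex of a subset containing the center is a forest below scale $t_*/2$ and a cone from then on. The remaining subsets have at most three points. Thus every subset other than the set of four corners has an empty degree-one diagram. In particular, so does the whole set.

*The measures.* Choose $M\in(\frac12n^{1/(2b+2)},\,n^{1/(2b+2)}]$ and put $\omega=\frac{\log n}{(8b+8)n}$. For $0<i<M$, give $z_i$ the mass $\omega2^{bv(i)}$, where $2^{v(i)}$ is the largest power of two dividing $i$. These masses sum to at most $\omega M^{b+1}\le1/4$ for large $n$. Split the remaining mass equally between $z_0$ and $z_M$.

On the rectangle, give the center a mass $x\in[\omega,4/5]$ and each corner the mass $(1-x)/4$.

In both sets, every ball of radius $r$ has mass at least $\min\{1,\omega(r/6)^b\}$. For $r\le6$, this follows from the mass of its center. A larger ball in the rectangle is the whole set, as is a ball with $r>3M$ in the strip.

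For $6<r\le3M$, choose $j$ with $r/6\le2^j<r/3$. Since $|z_i-z_{i'}|\le3|i-i'|$, the ball contains a point whose index is a multiple of $2^j$, and that point has mass at least $\omega2^{jb}$. After scaling by $\omega^{1/b}/6$, both datasets therefore lie in $\mathcal P_{b,2}$.

*Equality of the laws.* Let $p_1$ be the probability that a subsample contains the whole strip. Prescribing the first $M+1$ draws, and requiring all others to be $z_0$, gives a lower bound. Applying (3) to the $M/2$ points of odd index gives an upper bound. For large $n$,
$$5^{-n}\le\omega^{M+1}4^{-n}\le p_1\le\exp\big(-\tfrac14n^{1/(4b+4)}\big).$$

In the rectangle, the bar appears with probability $p_0(x)=(1-x)^n\alpha_n$. Here $\alpha_n\to1$ is the probability that $n$ uniform draws cover four items. For large $n$,
$$p_0(\omega)\ge\tfrac12n^{-1/(4b+4)}>p_1,\qquad p_0(4/5)\le5^{-n}\le p_1.$$
By continuity, $p_0(x)=p_1$ for some $x\in[\omega,4/5]$. For this $x$, the two subsample diagrams have the same law. The scaled bar has persistence $(t_*-2)\,\omega^{1/b}/6$, as required. ∎

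**Proof of Theorem 12.** Under the two datasets of Lemma 11, the observations have the same law for every $B$, so the two-point bound gives the lower bound. By Lemmas 1 and 2, the estimator $D_1[S_n^{(1)}]$ gives the upper bound. ∎
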